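\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\FB}{FB(MEL,\,\L)}
\newcommand{\FBR}{FB(MEL,\,RPL)}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\val}{val}

\title{An elementary proof of finite strong completeness\\ for a belief function logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubois, Godo and Prade obtained a logic of belief functions by placing {\L}ukasiewicz logic
above the minimal epistemic logic MEL. They proved it complete for deductions from finite
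theories, over finitely many propositional variables. Their proof is a reduction to the
completeness theorem of {\L}ukasiewicz logic, which does the hard part of the work. This paper
gives a short direct proof of the same result that does not use that theorem. Formulas are
represented by the rows of a table of natural numbers, Euclid's subtractive algorithm is run on
the columns, and one column of the final table, once normalized, is the mass assignment of a
countermodel. Only elementary syntactic facts about {\L}ukasiewicz logic are needed. Under the
same finiteness assumptions, the argument also covers rational truth-constants.
\end{abstract}

\section{Introduction}

Degrees of belief can be handled by computing with set functions or by deducing with axioms, and
a completeness theorem says that the two activities agree. For the belief functions of
\citet{Shafer}, a deductive account comes from combining two ideas. One is that the probability
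of an event can serve as the truth degree of a many-valued proposition \citep{HGE95,H98}. The
other is that the belief in $\varphi$ is the probability of a modal formula $\Box\varphi$.
\citet{GHE03} combined them over the modal logic S5. Later \citet{DGP} showed that the much
smaller logic MEL of \citet{BD} is enough. Their main result (Theorem~5.3 there) concerns the
resulting logic \FB\ over finitely many variables: a formula is derivable from a finite theory
exactly when it is fully true under all belief functions that make the theory fully true.

Their proof follows the usual method for such logics, which goes back to \citet{HGE95}. Modal
atoms are translated into propositional variables, and the modal axioms into a theory of
{\L}ukasiewicz logic \L. This theory is made finite by choosing representatives. The completeness
of \L\ for finite theories then supplies a real valuation, which is turned into a probability on
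formulas and finally into a belief function. For a related probability logic, \citet{FU} obtain
a reduction to \L\ through de Finetti's coherence, while \citet{BCN} study probability logic by
means of a hypersequent calculus.

In such a reduction, the step that produces numbers out of the absence of a derivation is left to
the completeness of \L, a substantial theorem. \citet{RR} proved it syntactically, and
\citet{Chang} through ordered abelian groups and quantifier elimination; for finite theories see
\citet{H98}. \citet{Panti} gave a geometric proof, \citet{CM} one based on algebra and convexity,
and \citet{BP} one based on Farkas' lemma.

We show that the mass assignment can be built directly, without the translation and without any
of these tools. The plan is
\begin{itemize}
\item to regard the formulas ``the epistemic state is probably $E$'' as formal masses, which
can be compared and subtracted and which add up to 1;
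\item to subtract smaller pieces of mass from larger ones until each relevant formula is a sum
of pieces;
\item to pick one non-zero piece and count how often it occurs in each mass.
\end{itemize}

The subtraction procedure is classical. Its steps are Perron transforms, used by \citet{Zariski}
in valuation theory; see \citet{Elliott} for the corresponding result on totally ordered groups.
Our Lemma~\ref{euclid} is a version of Theorem~2.1 of \citet{MN}, and its short proof uses the
strategy of \citet{Zeillinger} for Hironaka's polyhedra game. Among completeness proofs, the
closest in spirit is that of \citet{Panti}, which subdivides unimodular complexes. Our steps are
subdivisions of this kind in which only one cell is kept. The contribution here is to run the
procedure on the formal masses themselves, where it yields a belief function at once.

The paper is organized as follows. Sections~\ref{sec-FB} and~\ref{sec-alg} present the logic and
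the syntactic facts that we take from the literature. Section~\ref{sec-mass} introduces formal
masses. Section~\ref{sec-main} proves the completeness theorem, and Section~\ref{sec-const}
extends the proof to truth-constants.

\section{Background I: the logics MEL and \FB}\label{sec-FB}

Fix a classical propositional language with finitely many variables. Let $\Omega$ be its set of
interpretations and $\cE$ the set of non-empty subsets of $\Omega$, called epistemic states.
\emph{MEL-formulas} $\Phi,\Psi,\dots$ are Boolean combinations of atoms $\Box\varphi$ with
$\varphi$ propositional, and $\Diamond\varphi$ stands for $\neg\Box\neg\varphi$. A state
$E\in\cE$ is a model of $\Box\varphi$, written $E\models\Box\varphi$, when $\varphi$ holds at
every $w\in E$. Connectives are read classically. If $\sigma_w$ is a propositional formula true
only at $w$, then $\Diamond\sigma_w$ says that $w$ belongs to the state. Hence $E$ is the only
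model of
\[
\Sigma_E:=\bigwedge_{w\in E}\Diamond\sigma_w\wedge\bigwedge_{w\notin E}\neg\Diamond\sigma_w .
\]

The logic MEL adds to classical logic the axioms
(K)~$\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$,
(D)~$\Box\varphi\to\Diamond\varphi$, and
(Nec)~$\Box\varphi$ for tautologies $\varphi$.
They hold in every state. Conversely, let $v$ be a Boolean valuation of the atoms $\Box\varphi$
that satisfies them. The set $\{\varphi: v(\Box\varphi)=1\}$ contains the tautologies by (Nec),
is closed under modus ponens by (K), and omits $\neg\top$ by (D). So it is the set of formulas
true throughout some $E\in\cE$, and $v$ agrees with $E$. Classical completeness now gives the
following known fact \citep{BD}.

\begin{lemma}\label{mel}
The theorems of MEL are the MEL-formulas that hold in every $E\in\cE$.
\end{lemma}

\emph{P-formulas} $\cA,\cB,\cC,\dots$ are built from atoms $P\Phi$ and the constant $\bar0$ with
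the connective $\to_L$. The other connectives of \L\ are the usual abbreviations. In particular
$\neg_L\cA$ is $\cA\to_L\bar0$, $\cA\oplus\cB$ is $\neg_L\cA\to_L\cB$, $\cA\mathbin{\&}\cB$ is
$\neg_L(\neg_L\cA\oplus\neg_L\cB)$, and $\cA\equiv\cB$ is
$(\cA\to_L\cB)\mathbin{\&}(\cB\to_L\cA)$. A \emph{theory} is a set of P-formulas. We write
$T\vdash\cA$ when $\cA$ follows by modus ponens from $T$ and the axioms of \FB:
\begin{center}
\begin{tabular}{ll}
(\L1) & $\cA\to_L(\cB\to_L\cA)$\\
(\L2) & $(\cA\to_L\cB)\to_L((\cB\to_L\cC)\to_L(\cA\to_L\cC))$\\
(\L3) & $(\neg_L\cA\to_L\neg_L\cB)\to_L(\cB\to_L\cA)$\\
(\L4) & $((\cA\to_L\cB)\to_L\cB)\to_L((\cB\to_L\cA)\to_L\cA)$\\[3pt]
(FP0) & $P\Phi$, whenever MEL proves $\Phi$\\
(FP1) & $P(\Phi\to\Psi)\to_L(P\Phi\to_LP\Psi)$\\
(FP2) & $P(\neg\Phi)\equiv\neg_LP\Phi$\\
(FP3) & $P(\Phi\vee\Psi)\equiv((P\Phi\to_LP(\Phi\wedge\Psi))\to_LP\Psi)$
\end{tabular}
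\end{center}

A \emph{mass assignment} is a map $m:\cE\to[0,1]$ whose values add up to 1. The belief functions
on $\Omega$ are the maps $Bel(X)=\sum_{E\subseteq X}m(E)$, and $Bel$ determines $m$
\citep{Shafer}. As in \citet{DGP}, truth degrees under a belief function are defined through its
mass assignment:
\[
\|P\Phi\|_m=\sum_{E\models\Phi}m(E),\qquad \|\bar0\|_m=0,\qquad
\|\cB\to_L\cC\|_m=\min(1,\,1-\|\cB\|_m+\|\cC\|_m).
\]
The belief function is a \emph{model} of $T$ if $\|\cB\|_m=1$ for all $\cB\in T$.

\section{Background II: Lindenbaum algebras}\label{sec-alg}

Everything in this section comes from formal derivations in (\L1)--(\L4), with (FP0)--(FP3)
acting as extra premises. None of it involves real-valued semantics. See
\citet[Section~1.1 and Chapter~4]{CDM} and \citet[Sections~2.2--2.4 and~3.1]{H98}.

Given a theory $S$, identify two P-formulas when $S$ proves that each implies the other, or
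equivalently when $S\vdash\cB\equiv\cC$. The classes $[\cB]$ form the Lindenbaum algebra $M_S$,
with operations $\to,\neg,\oplus$ induced by the connectives, $0=[\bar0]$ and $1=\neg0$. We have
$[\cB]=1$ iff $S\vdash\cB$. This algebra is an MV-algebra, and we use the following laws.
\begin{itemize}
\item[(M1)] $(M_S,\oplus,0)$ is a commutative monoid, $\neg\neg a=a$, and
$a\to b=\neg a\oplus b$.
\item[(M2)] The relation $a\le b$, defined by $a\to b=1$, is a partial order with bounds 0 and 1.
It is preserved by $\oplus$ and reversed by $\neg$.
\item[(M3)] If $a\le b$, then $\neg(\neg b\oplus a)\oplus a=b$.
\end{itemize}

We also need Lindenbaum's extension argument in its standard form for \L. Suppose
$T\nvdash\cA$, and take $S\supseteq T$ maximal with $S\nvdash\cA$. By the local deduction
theorem, $S\cup\{\cB\}\vdash\cA$ implies $S\vdash\cB^n\to_L\cA$ for all large $n$, where $\cB^n$
is the $n$-fold $\&$-power. So if $[\cB]$ and $[\cC]$ were incomparable, then by maximality $S$
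would prove both $(\cB\to_L\cC)^n\to_L\cA$ and $(\cC\to_L\cB)^n\to_L\cA$ for some $n$. Since \L\
proves the lattice disjunction $(\cB\to_L\cC)^n\vee(\cC\to_L\cB)^n$, we would get $S\vdash\cA$.
This shows:

\begin{lemma}\label{chain}
If $T\nvdash\cA$, there is a theory $S\supseteq T$ such that $M_S$ is totally ordered and
$[\cA]\ne1$.
\end{lemma}

\section{Formal masses}\label{sec-mass}

In this section $M=M_S$ for an arbitrary theory $S$.

\subsection{Addition without truncation}

The operation $\oplus$ does not distinguish a sum equal to 1 from a sum that overflows. We
therefore use the familiar partial addition of an MV-algebra \citep[see][]{DP}, and record
overflow by a new absorbing element $\infty$. For $a,b\in M$, put
\[
a+b=\begin{cases}a\oplus b&\text{if } b\le\neg a,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{monoid}
$(M\cup\{\infty\},+,0)$ is a commutative monoid, and for $a,b\in M$:
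\begin{itemize}
\item[(i)] if $a+b=1$, then $b=\neg a$;
\item[(ii)] $a\le b$ iff $b=a+d$ for some $d\in M$.
\end{itemize}
\end{lemma}

\begin{proof}
The condition $b\le\neg a$ is symmetric in $a$ and $b$, and 0 is neutral. Suppose
$(a+b)+c\ne\infty$, so that $b\le\neg a$ and $c\le\neg(a\oplus b)$. Then $c\le\neg b$, and (M3)
gives $c\oplus b\le\neg(a\oplus b)\oplus b=\neg a$. Hence
$a+(b+c)=a\oplus b\oplus c=(a+b)+c$. Exchanging $a$ and $c$ covers the case
$a+(b+c)\ne\infty$, so $+$ is associative.

In (i) we have $b\le\neg a$, while $a\oplus b=1$ means $\neg a\le b$. In (ii), if $a\le b$, then
$d=\neg(\neg b\oplus a)$ satisfies $d\le\neg a$, and $a+d=b$ by (M3). The converse holds because
$a\le a\oplus d$.
\end{proof}

Sums and integer multiples of elements of $M$ are taken in this monoid from now on. If a sum lies
in $M$, then each of its subsums lies in $M$ and, by (ii), is below it.

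\subsection{Probabilities as sums of masses}

The formal mass of a state $E$ is the class $[P\Sigma_E]$. The next lemma is the only use of
(FP0)--(FP3) in the proof of completeness.

\begin{lemma}\label{mass}
For every MEL-formula $\Phi$ we have $[P\Phi]=\sum_{E\models\Phi}[P\Sigma_E]$. In particular,
$\sum_{E\in\cE}[P\Sigma_E]=1$.
\end{lemma}

\begin{proof}
If every model of $\Phi$ is a model of $\Psi$, then $[P\Phi]\le[P\Psi]$ by Lemma~\ref{mel}, (FP0)
and (FP1). So $[P\Phi]$ depends only on the set of models of $\Phi$. By (FP0) and (FP2), it is 1
when this set is $\cE$ and 0 when it is empty. If $\Phi$ and $\Psi$ have no common model, then
$[P\Psi]\le[P\neg\Phi]=\neg[P\Phi]$, and (FP3) gives
\[
[P(\Phi\vee\Psi)]=([P\Phi]\to0)\to[P\Psi]=[P\Phi]\oplus[P\Psi]=[P\Phi]+[P\Psi].
\]
Apply this repeatedly to $\bigvee_{E\models\Phi}\Sigma_E$, which has the same models as $\Phi$.
\end{proof}

\section{From formal masses to belief functions}\label{sec-main}

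\subsection{Euclid's algorithm on a table}

Assume that $M$ is totally ordered. A \emph{table} is a finite matrix of non-negative integers in
which each column $i$ carries a \emph{weight} $c_i\in M$. Rows are added and compared entrywise.
The \emph{value} of a vector $r$ of non-negative integers, indexed by the columns, is
\[
\val(r)=\sum_i r(i)\,c_i\ \in M\cup\{\infty\},
\]
so that $\val(r+s)=\val(r)+\val(s)$.

Any two distinct columns admit the following \emph{move}. Name them $i,j$ so that $c_i\le c_j$,
and write $c_j=c_i+d$ by Lemma~\ref{monoid}(ii). Replace the weight $c_j$ by $d$, and add column
$j$ to column $i$. A move preserves linear equations and entrywise inequalities between rows. It
also preserves values, because
\[
r(i)\,c_i+r(j)\,c_j=(r(i)+r(j))\,c_i+r(j)\,d .
\]
Rows and weights keep their names after a move.

\begin{lemma}\label{euclid}
Given rows $r,s$ of a table, finitely many moves lead to $r\le s$ or $s\le r$.
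\end{lemma}

\begin{proof}
While $r-s$ has entries of both signs, let $p>0$ be its largest entry and $q<0$ its smallest, and
make a move on two columns where these occur. One of the two entries becomes $p+q$, and the rest
of $r-s$ is unchanged. Since $q<p+q<p$, either the gap between the largest and smallest entries
shrinks, or it stays the same and fewer entries equal $p$ or $q$. So the process stops.
\end{proof}

\subsection{Soundness and completeness}

Soundness is a direct check. Axioms (\L1)--(\L4) have degree 1, and modus ponens preserves
degree~1. Since $\|P\Phi\|_m$ is the probability under $m$ of the set of models of $\Phi$, axioms
(FP0)--(FP2) have degree 1. Both sides of (FP3) have degree
$\|P\Phi\|_m-\|P(\Phi\wedge\Psi)\|_m+\|P\Psi\|_m$.

For completeness, let $T$ be finite and $T\nvdash\cA$. Lemma~\ref{chain} gives a totally ordered
$M$ in which $[\cA]\ne1$ and $[\cB]=1$ for all $\cB\in T$. We build a table with a row $r_\cB$
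for each of the finitely many subformulas $\cB$ of $T\cup\{\cA\}$, and read a countermodel from
it.

\medskip\noindent
(S1) \emph{Atoms.} Start with one column of weight $[P\Sigma_E]$ for each $E\in\cE$. As rows,
take the unit vectors $e_E$ together with
\begin{equation}\label{atoms}
u=\sum_{E\in\cE}e_E,\qquad r_{\bar0}=0,\qquad r_{P\Phi}=\sum_{E\models\Phi}e_E
\end{equation}
for the atoms $P\Phi$ occurring in $T\cup\{\cA\}$. By Lemma~\ref{mass}, $\val(u)=1$ and each row
$r_\cB$ defined so far satisfies
\begin{equation}\label{inv}
r_\cB\le u\qquad\text{and}\qquad\val(r_\cB)=[\cB].
\end{equation}
Moves preserve all these properties. Since $\val(r_\cB)+\val(u-r_\cB)=1$,
Lemma~\ref{monoid}(i) shows that \eqref{inv} always entails
\begin{equation}\label{neg}
\val(u-r_\cB)=\neg[\cB].
\end{equation}

\noindent
(S2) \emph{Implications.} Treat the subformulas $\cB\to_L\cC$ in order of length. Make $r_\cB$
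and $r_\cC$ comparable by Lemma~\ref{euclid}, and append the row
\begin{equation}\label{imp}
r_{\cB\to_L\cC}=\min(u,\ u-r_\cB+r_\cC),
\end{equation}
the minimum being taken entrywise. The new row satisfies \eqref{inv}:
\begin{itemize}
\item If $r_\cB\le r_\cC$, the row is $u$ and has value 1. Also $[\cB]\le[\cC]$ by
Lemma~\ref{monoid}(ii), so $[\cB\to_L\cC]=1$.
\item If $r_\cC\le r_\cB$, the row is $(u-r_\cB)+r_\cC$. It lies below $u$, so its value is not
$\infty$. By \eqref{neg}, that value is $\neg[\cB]\oplus[\cC]=[\cB\to_L\cC]$.
\end{itemize}
In each case \eqref{imp} follows from one inequality and one linear equation between rows.
Hence it remains true after all later moves.

\medskip\noindent
(S3) \emph{Choice of a column.} In the final table, $\val(u-r_\cA)=\neg[\cA]\ne0$. So some column
$i$ has $c_i\ne0$ and $r_\cA(i)<u(i)$. For $\cB\in T$ we have $\val(u-r_\cB)=0$, so $c_i$ cannot
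be a summand of this sum, that is, $r_\cB(i)=u(i)$. As $u(i)>0$, we may define
\[
m(E)=e_E(i)/u(i)\qquad(E\in\cE).
\]
By \eqref{atoms}, $m$ is a mass assignment. By \eqref{atoms}, \eqref{imp} and induction,
$\|\cB\|_m=r_\cB(i)/u(i)$ for every subformula $\cB$ of $T\cup\{\cA\}$. Therefore $\|\cB\|_m=1$
for all $\cB\in T$, whereas $\|\cA\|_m<1$.

\medskip
This completes the proof of the theorem of \citet{DGP}.

\begin{theorem}[Completeness of \FB]\label{main}
Over finitely many propositional variables, let $T$ be a finite theory and $\cA$ a P-formula.
Then $T\vdash\cA$ iff $\cA$ has degree 1 under every belief function that is a model of $T$.
If $T\nvdash\cA$, there is a countermodel with rational masses.
\end{theorem}

\begin{example}
Take one variable $x$, true at $w$ and false at $w'$. Let $\cA=P\Box x$ and
$T=\{\cA\to_L\neg_L\cA,\ \neg_L\cA\to_L\cA\}$. The formal masses of $\{w\},\{w'\},\Omega$ are
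then of the form $a+b,\ a,\ b$. Two moves make $r_\cA$ and $r_{\neg_L\cA}$ comparable:
\[
\begin{array}{l|ccc}
 & a+b & a & b\\\hline
e_{\{w\}}=r_\cA & 1&0&0\\
e_{\{w'\}} & 0&1&0\\
e_\Omega & 0&0&1\\
r_{\neg_L\cA} & 0&1&1\\
u & 1&1&1
\end{array}
\quad\longrightarrow\quad
\begin{array}{ccc}
b & a & b\\\hline
1&1&0\\ 0&1&0\\ 0&0&1\\ 0&1&1\\ 1&2&1
\end{array}
\quad\longrightarrow\quad
\begin{array}{ccc}
0 & a & b\\\hline
1&1&1\\ 0&1&0\\ 0&0&1\\ 0&1&1\\ 1&2&2
\end{array}
\]
Step (S3) selects one of the last two columns. It puts mass $1/2$ on $\{w\}$, and mass $1/2$ on
$\{w'\}$ or on $\Omega$. Either way we get a model of $T$ in which $\cA$ has degree $1/2$.
\end{example}

\begin{remark}
The completeness of \L\ for finite theories, which we did not use, follows from the same
argument. Only (S1) changes. Number the relevant variables so that
$[x_1]\le\dots\le[x_n]$, and use Lemma~\ref{monoid}(ii) to choose weights with
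$[x_h]=c_1+\dots+c_h$ and $1=c_1+\dots+c_{n+1}$. Let $u=(1,\dots,1)$, and let $r_{x_h}$ consist
of $h$ ones followed by zeros. Then (S2) and (S3) yield the countermodel
$x_h\mapsto r_{x_h}(i)/u(i)$.
\end{remark}

\section{Adding truth-constants}\label{sec-const}

The logic \FBR\ has a constant $\bar q$, of degree $q$, for each rational $q\in[0,1]$. Its
additional axioms are the book-keeping formulas
$(\bar q\to_L\bar s)\equiv\overline{\min(1,1-q+s)}$, which are clearly sound.
Sections~\ref{sec-alg} and~\ref{sec-mass} apply unchanged, with the new constants as atoms and
the new axioms as premises. Book-keeping gives $[\bar1]=1$ and $\neg[\bar q]=[\overline{1-q}]$.
For $q+s\le1$ it also gives $[\bar s]\le\neg[\bar q]$ and then
$[\bar q]+[\bar s]=[\overline{q+s}]$.

Let $N$ be a common denominator of the constants in $T\cup\{\cA\}$. After (S1), add a column of
zeros with weight $[\overline{1/N}]$. Let $t$ be the unit vector of this column, and append the
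rows $r_{\overline{h/N}}=ht$ for $1\le h\le N$. They satisfy $\val(ht)=[\overline{h/N}]$.

Now make $Nt$ and $u$ comparable. Both have value 1, so the larger minus the smaller has value 0
by Lemma~\ref{monoid}(i). Hence they agree in every column of non-zero weight. Delete the columns
of weight 0, which preserves values, equations and inequalities. Then $Nt=u$, so the rows of the
constants satisfy \eqref{inv} and $Nr_{\overline{h/N}}=hu$. Steps (S2) and (S3) proceed as before,
and the last equation gives $r_{\overline{h/N}}(i)/u(i)=h/N$, as the induction in (S3) requires.
We have thus also proved Theorem~6.2 of \citet{DGP}.

\begin{theorem}[Completeness of \FBR]
Over finitely many propositional variables, a P-formula of \FBR\ is derivable from a finite
theory $T$ iff it has degree 1 under every belief function that is a model of $T$.
\end{theorem}

\section{Conclusions}

We have derived the completeness of \FB\ and \FBR\ for finite theories from the additivity of
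formal masses and one terminating subtraction procedure. Table~\ref{summary} compares this proof
with the original one. The main saving is that the completeness theorem of \L, with the ordered
groups, polyhedral geometry or linear programming behind it, gives way to Lemmas~\ref{monoid}
and~\ref{euclid}. The facts of Section~\ref{sec-alg} are no additional cost, since the algebraic
proofs of that theorem start from them too.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{3.1cm}|p{5.8cm}|p{4.6cm}|}
\hline
\textbf{Task} & \textbf{\citet{DGP}} & \textbf{This paper}\\\hline
Handling infinitely many axioms & Translation into \L\ and two choices of representatives
 & Not needed\\\hline
Producing numbers & Completeness of \L\ for finite theories, quoted
 & Euclid's algorithm on a table\\\hline
Obtaining a belief function & Correspondence between probabilities on formulas and belief
functions & Normalizing one column\\\hline
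Truth-constants & Completeness of Rational Pavelka logic, quoted
 & One more column\\\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{summary}
\end{table}

Two questions are left aside. We have not estimated the number of moves, nor the denominator
$u(i)$ of the resulting masses. Also, moves preserve only linear relations between rows, so the
method does not apply as it stands to the product connective that an account of Dempster's rule
of combination would call for.

\end{document}
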